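# The Conditional Quantum Kac–Bernstein Theorem Is Only Logarithmically Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseini, Zhao and Hayashi classified the independent bosonic inputs with quantum memories whose beam-splitter outputs are conditionally independent. We study how far this classification extends to outputs with small conditional mutual information $\varepsilon$. Fix the number of physical modes and a bound on the mean energy. The worst-case Hellinger distance from the inputs to the equality states, up to isometries of the memories, then lies between $c/\log(1/\varepsilon)$ and $C/(\log(1/\varepsilon))^{\theta}$ for some $\theta>0$. The lower bound comes from explicit identical separable inputs. It excludes every Hölder estimate, and a variant does so even at bounded memory entropy. The upper bound covers all inputs of finite memory entropy, with constants independent of the memories. The exact power of the logarithm is left open.

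## 1. Introduction

Two independent random vectors with independent sum and difference must be Gaussian with the same covariance [1, 2]. This statement is robust. If the sum and difference have mutual information $\varepsilon$, both characteristic functions are uniformly within $O(\sqrt\varepsilon)$ of Gaussian ones with a common covariance [3, Lemma 3 and Theorem 10]. Mahvari and Kramer [3] use this fact to run the doubling argument of Geng and Nair [4] without assuming that an optimizer exists. For bosonic states without memory, Cuesta [5] proved a stability bound of order $(\log(1/\varepsilon))^{-1/2}$ in Hilbert–Schmidt norm, under moment assumptions.

Hosseini, Zhao and Hayashi [6] recently solved the exact problem with quantum memories. Let independent inputs $\rho_1,\rho_2$ on $A_1U_1$ and $A_2U_2$ meet at a balanced beam splitter with outputs $A_\pm$. They showed that $I(A_+:A_-\mid U_1U_2)=0$ precisely when

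$$
\rho_i\simeq\bigoplus_j p_j^{(i)}\,\gamma_{AQ}^{\,b_j^{(i)}}\otimes\nu_j^{(i)},\qquad i=1,2. \tag{1.1}
$$

Here a single Gaussian core $\gamma_{AQ}$ appears, suitably displaced, in every sector of both memories.

We ask how close to the form (1.1) the inputs must be when the conditional mutual information is at most $\varepsilon$. The proof in [6] gives no estimate. It begins with the structure theorem for quantum Markov chains, and approximate Markov chains need not be near exact ones [7, 8]. The known examples of that failure are not beam-splitter outputs, so they give no obstruction here either.

Our answer is that, for a fixed number of modes and bounded energy,

$$
\frac{c}{\log(1/\varepsilon)}\ \le\ \text{worst-case distance to (1.1)}\ \le\ \frac{C}{(\log(1/\varepsilon))^{\theta}}. \tag{1.2}
$$

Thus forcing distance $\delta$ requires $\varepsilon=\exp(-\delta^{-\Theta(1)})$, and this suffices. We know of no earlier lower bound for this problem.

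Both bounds come from one time scale. A conditional mutual information $\varepsilon$ controls the modular flow of the inputs for times up to about $\log(1/\varepsilon)$. For the lower bound, we mix two Gaussian cores whose modular flows separate only at that time. For the upper bound, we use the same range of times to resolve modular frequencies into short windows, each of which carries approximate thermal oscillators.

The passage from modular frequencies to thermal modes follows [6]. The example uses moment matching, as in lower bounds for estimating mixtures [9]. The cocycle estimate in Lemma 5.2 adapts the resolvent method of Petz [10] and Carlen and Vershynina [11]; see [12, 13] for related estimates. The dilation in Section 7 is a continuous version of the averaging argument of Gowers and Hatami [14].

**Organization of the paper.** Section 2 fixes conventions, and Section 3 states the theorem and the example. Section 4 proves the lower bound. Sections 5–7 prove the upper bound. The appendix contains the cocycle estimate.

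## 2. Preliminaries and Definitions

### 2.1 Bosonic conventions

Hilbert spaces are separable and logarithms are natural. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The system $A$ has $n$ modes, quadratures $R_1,\dots,R_d$ with $d=2n$, and photon number $H_A$. Its Weyl operators and displacements obey

$$
W(s)=e^{is^{\mathsf T}R},\qquad W(s)W(t)=e^{-is^{\mathsf T}\Omega t/2}W(s+t),\qquad D(b)^*W(s)D(b)=e^{ib^{\mathsf T}s}W(s).
$$

The symbol $\Omega$ denotes the standard symplectic form in any number of modes. We put $\gamma^b=D(b)\gamma D(b)^*$.

The one-mode thermal state is $\tau(q)=(1-q)q^{\hat N}$, where $\hat N$ is the number operator and $0\le q<1$. We use Williamson's theorem and the Stone–von Neumann theorem with multiplicity [15, 16]. A faithful state $\rho$ has modular flow $\alpha_u(X)=\rho^{iu}X\rho^{-iu}$.

### 2.2 The mixing experiment

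Let $\rho_i$ be a state on $A_iU_i$ with memory marginal $\mu_i$. The pair $(\rho_1,\rho_2)$ is *admissible* if $\operatorname{Tr}\rho_iH_A<\infty$ and $S(\mu_i)<\infty$ for both $i$. The outputs $A_\pm$ have quadratures $(R^{(1)}\pm R^{(2)})/\sqrt2$. The *defect* of the pair is

$$
\mathcal D(\rho_1,\rho_2)=I(A_+:A_-\mid U_1U_2)_{\rho_1\otimes\rho_2}.
$$

**Theorem 2.1** ([6, Theorem 3.1]). *An admissible pair has zero defect if and only if it has the form (1.1), up to unitaries on the supports of the memories. In (1.1), the $p^{(i)}$ are probability distributions and the $\nu_j^{(i)}$ are states. The core $\gamma_{AQ}$ is a centered Gaussian state, $Q$ has at most countably many modes, and $\gamma_Q=\bigotimes_\ell\tau(q_\ell)$ with $\sum_\ell q_\ell<\infty$.*

We call these pairs *equality pairs*.

### 2.3 Distance to the equality pairs

Define

$$
\operatorname{dist}(\rho_1,\rho_2)=\inf\ \max_{i=1,2}\big\|V_i\rho_i^{1/2}V_i^*-\hat\rho_i^{1/2}\big\|_2 .
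$$

The infimum is over isometries $V_i$ from the memories into arbitrary new memories, and over equality pairs $(\hat\rho_1,\hat\rho_2)$ on these. This Hellinger distance is comparable to the trace distance [17]:

$$
\|\rho^{1/2}-\hat\rho^{1/2}\|_2^2\le\|\rho-\hat\rho\|_1\le2\|\rho^{1/2}-\hat\rho^{1/2}\|_2. \tag{2.1}
$$

The *stability modulus* $\Delta_{n,E}(\varepsilon)$ is the supremum of $\operatorname{dist}(\rho_1,\rho_2)$ over admissible pairs with $\operatorname{Tr}\rho_iH_A\le E$ and $\mathcal D(\rho_1,\rho_2)\le\varepsilon$.

## 3. Main theorem

**Theorem 3.1** (Logarithmic stability). *Let $n\ge1$ and $E>0$. There are $\theta=\theta(n)>0$ and constants $c,C>0$, depending only on $n$ and $E$, such that the following hold for all sufficiently small $\varepsilon>0$.*

1. *$\Delta_{n,E}(\varepsilon)\ge c/\log(1/\varepsilon)$. This bound is witnessed by identical inputs that are separable across $A_i:U_i$.*
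2. *If the inputs must also satisfy $S(\mu_i)\le1$, the supremum is still at least $c/(\log(1/\varepsilon))^{3}$.*
3. *$\Delta_{n,E}(\varepsilon)\le C/(\log(1/\varepsilon))^{\theta}$.*

*Proof roadmap.* Parts 1 and 2 follow from Proposition 4.2, which analyzes Example 3.3. For part 3, Section 5 derives approximate commutation relations, Section 6 extracts approximate oscillators, and Section 7 turns them into an equality pair. ∎

**Corollary 3.2** (No Hölder stability). *No estimate $\operatorname{dist}\le C\mathcal D^{\vartheta}$ with $\vartheta>0$ holds, even for one-mode inputs with bounded energy and $S(\mu_i)\le1$. The same is true in trace distance.*

*Proof.* Use part 2 and (2.1). ∎

**Example 3.3** (Interlaced thermal spectra). Let $k=2m+1$, $0<\beta\le1/k$ and $\lambda_*\ge2$, with $\lambda_*/\beta$ an even integer. Put

$$
\lambda_j=\lambda_*+j\beta,\qquad w_j=2^{1-k}\binom kj,\qquad 0\le j\le k.
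$$

The weights $w_j$ sum to one over the even indices and also over the odd indices.

For $i\in\{0,1\}$, take $m+1$ modes $a_j$, indexed by $j\equiv i\pmod 2$, in the product state $\bigotimes_j\tau(e^{-\lambda_j})$. Declare $a=\sum_j\sqrt{w_j}\,a_j$ to be the physical mode. Complete it to an orthogonal change of modes, and let the other $m$ modes form the memory $Q$. This defines a Gaussian state $\gamma_i$ on $AQ$. Both inputs are

$$
\rho=\tfrac12\gamma_0\oplus\tfrac12\gamma_1,
$$

with the label stored in the memory. Each $\gamma_i$ is a mixture of coherent states, so $\rho$ is separable. For $n>1$, append vacuum modes to $A$.

**Remark 3.4.** Each sector of $\rho$ is Gaussian. The part of Theorem 2.1 that fails quantitatively is the existence of a *common* core. Adding an independent mixed ancilla to the memory does not help, because it leaves the function $\Psi$ below unchanged.

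## 4. The lower bound

### 4.1 A modular characteristic function

For any state $\rho$ on $AU$, set

$$
\Psi_\rho(u,s)=\operatorname{Tr}\big[\rho^{1/2+iu}\,W(s)\,\rho^{1/2-iu}\,W(s)^*\big].
$$

We have $|\Psi_\rho|\le1$. The function is unchanged by memory isometries, memory ancillas and physical displacements. It averages over orthogonal memory sectors.

The overlap of a thermal state with a displaced thermal state gives

$$
\operatorname{Tr}[x^{\hat N}W(s)y^{\hat N}W(s)^*]=\frac1{1-xy}\exp\Big(-\frac{|s|^2(1-x)(1-y)}{2(1-xy)}\Big)
$$

for $0\le x,y<1$. By analyticity this holds for all complex $|x|,|y|<1$. Hence

$$
\Psi_{\tau(e^{-\lambda})}(u,s)=\exp\Big(-\frac{|s|^2}2\cdot\frac{\cosh(\lambda/2)-\cos(u\lambda)}{\sinh(\lambda/2)}\Big). \tag{4.1}
$$

For the vacuum, the second ratio is read as $1$.

**Lemma 4.1.** *For all $u$ and $s$,*

$$
\big|\Psi_\rho(u,\sqrt2s)-\Psi_\rho(u,s)^2\big|\le6\,|1+2iu|\operatorname{dist}(\rho,\rho).
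$$

*Proof.* Let $X,Y$ be positive Hilbert–Schmidt operators with eigenvectors $\phi_a,\psi_b$ and eigenvalues $x_a,y_b$. Then

$$
\|f(X)-f(Y)\|_2^2=\sum_{a,b}|f(x_a)-f(y_b)|^2\,|\langle\phi_a,\psi_b\rangle|^2.
$$

The function $f(x)=x^{1+2iu}$ has Lipschitz constant $|1+2iu|$ on $[0,\infty)$. Therefore

$$
|\Psi_\rho-\Psi_{\hat\rho}|\le2\,|1+2iu|\,\|\rho^{1/2}-\hat\rho^{1/2}\|_2. \tag{4.2}
$$

It remains to check that $\Psi_{\hat\rho}(u,\sqrt2s)=\Psi_{\hat\rho}(u,s)^2$ when $\hat\rho$ has the form (1.1). The invariance properties give $\Psi_{\hat\rho}=\Psi_\gamma$.

If $Q$ has finitely many modes, Williamson's theorem and (4.1) show that $\Psi_\gamma(u,\cdot)$ is the exponential of a quadratic form. The identity follows. In general $\sum_\ell q_\ell<\infty$, so $\gamma$ is the trace-norm limit of its finite-mode marginals tensored with the vacuum. By (2.1) and (4.2), the identity passes to the limit. ∎

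### 4.2 Defect and distance in the example

**Proposition 4.2.** *Let $g(x)=(x+1)\log(x+1)-x\log x$. The state of Example 3.3 satisfies*

$$
\operatorname{Tr}\rho H_A\le2e^{-\lambda_*},\qquad S(\mu)\le\log2+m\,g(2e^{-\lambda_*}),
$$

*and, with absolute constants,*

$$
\mathcal D(\rho,\rho)\le C\,4^{-k}(k!\,\beta^k)^2,\qquad \operatorname{dist}(\rho,\rho)\ge c\,\beta\,e^{-\lambda_*}.
$$

*Proof.* Write $N(\lambda)=1/(e^\lambda-1)$. The occupation matrix $\mathsf N_i$ of $\gamma_i$ has eigenvalues $N(\lambda_j)\le2e^{-\lambda_*}$. The same upper bound holds for its compressions to $A$ and to $Q$. A phase-invariant Gaussian state with occupation matrix $\mathsf N$ has entropy $\operatorname{Tr}g(\mathsf N)$. This gives the first two claims.

*The defect.* Since $g(x)=1+\int_0^1\log(x+t)\,dt$, we have

$$
S(A\mid Q)_{\gamma_i}=1+\int_0^1\log\Sigma_i(t)\,dt,
$$

where $\Sigma_i(t)$ is the Schur complement of the $Q$ block in $\mathsf N_i+t$. Its reciprocal is

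$$
G_i(t)=\sum_{j\equiv i}w_jf_t(\lambda_j),\qquad f_t(\lambda)=\frac1{N(\lambda)+t}.
$$

Now mix $\gamma_i$ with $\gamma_{i'}$. For either output, the Schur complement of the two memories is $(\Sigma_i+\Sigma_{i'})/2$. Thus $\mathcal D(\gamma_i,\gamma_i)=0$. Averaging over the labels gives

$$
\mathcal D(\rho,\rho)=\frac12\int_0^1\log\Big(1+\frac{(G_0-G_1)^2}{4G_0G_1}\Big)dt. \tag{4.3}
$$

Let $\lambda\in\mathbb C$ lie within distance $1$ of $[\lambda_*,\lambda_*+1]$. Then $\operatorname{Re}(e^\lambda-1)\ge e\cos1-1>0$. So $\operatorname{Re}N(\lambda)>0$, and also $|N(\lambda)|\ge ce^{-\lambda_*}$. Hence $|f_t(\lambda)|\le C/(e^{-\lambda_*}+t)$.

The difference $G_0-G_1$ is, up to sign, $2^{1-k}$ times a $k$-th finite difference of $f_t$ with step $\beta$. Cauchy's estimate gives

$$
|G_0-G_1|\le \frac{C\,2^{-k}k!\,\beta^k}{e^{-\lambda_*}+t}.
$$

Since $G_i\ge1/(2e^{-\lambda_*}+t)$, the bound on the defect follows from (4.3).

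*The distance.* Take $u=\pi/\beta$, so that $\cos(u\lambda_j)=(-1)^j$. In the original modes, $W(s)=\bigotimes_jW(\sqrt{w_j}s)$. By (4.1), $\Psi_{\gamma_i}(u,s)=e^{-v_i|s|^2/2}$, where

$$
v_0=\sum_{j\text{ even}}w_j\tanh\frac{\lambda_j}4\le1-e^{-(\lambda_*+1)/2},\qquad v_1=\sum_{j\text{ odd}}w_j\coth\frac{\lambda_j}4\ge1 .
$$

For $|s|^2=2$ we obtain

$$
\Psi_\rho(u,\sqrt2s)-\Psi_\rho(u,s)^2=\tfrac14\big(e^{-v_0}-e^{-v_1}\big)^2\ge ce^{-\lambda_*}.
$$

Lemma 4.1 completes the proof. Appended vacuum modes change none of these calculations. ∎

*Proof of Theorem 3.1, parts 1 and 2.* Take $\beta=1/k$, so that $\mathcal D\le C4^{-k}$. Choose an odd $k$ of order $\log(1/\varepsilon)$ with $C4^{-k}\le\varepsilon$.

For part 1, fix an even integer $\lambda_*\ge2$ with $2e^{-\lambda_*}\le E$. The distance is at least $c/k$.

For part 2, let $\lambda_*$ be the least even integer with $\lambda_*\ge2\log k$. The energy tends to zero, $S(\mu)\le\log2+o(1)$, and the distance is at least $c/k^3$. ∎

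**Remark 4.3.** Fixing $m$ and letting $\beta\to0$ gives distance at least $c\beta$ and defect $O(\beta^{4m+2})$. So for labelled mixtures of two Gaussian states with $m$ memory modes, no Hölder exponent can exceed $1/(4m+2)$.

## 5. Approximate modular commutation relations

In Sections 5–7, fix an admissible pair with energies at most $E$, and restrict each memory to its support. Constants may depend on $n$ and $E$, and $\eta>0$ is sufficiently small. Put $h=\eta^K$, where the absolute constant $K\ge21$ is chosen in Section 6. We prove that

$$
\mathcal D(\rho_1,\rho_2)\le e^{-h^{-4}}\quad\Longrightarrow\quad\operatorname{dist}(\rho_1,\rho_2)\le C\eta^{1/(24(n+4))}. \tag{5.1}
$$

Taking $\eta=(\log(1/\varepsilon))^{-1/(4K)}$ then gives part 3 of Theorem 3.1.

### 5.1 Smoothing

Replace $\rho_i$ by $\mathbb E\,W(\mathbf g)\rho_iW(\mathbf g)^*$, where $\mathbf g\sim\mathcal N(0,\eta I_d)$. Since $\|(W(s)-I)\rho_i^{1/2}\|_2\le C|s|$, this moves $\rho_i^{1/2}$ by at most $C\eta^{1/4}$. The energies stay bounded. The defect does not increase, because the same operation can be performed by independent noise on $A_+$ and $A_-$.

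The new states are faithful. Indeed, a null vector $\psi$ would make every $W(s)\psi$ a null vector of the old state. By irreducibility, the old state would then vanish on $\mathcal H_A\otimes\phi$ for some nonzero memory vector $\phi$. This contradicts faithfulness of $\mu_i$.

**Lemma 5.1.** *Let $\rho$ be a faithful state on finitely many modes and a memory, smoothed in this way. Let $\xi=\rho^{1/2}$, and let $W=W(s)$ with $|s|\le2h$. Write $p_a$ for the eigenvalues of $\rho$, and take matrix entries in its eigenbasis. For every bounded $T$ and real $u$,*

$$
\|T\alpha_u(W)\xi\|_2^2\le2\|T\|\,\|T\xi\|_2,\qquad \sum_{a,b}|W_{ab}|^2\frac{(p_a-p_b)^2}{p_a}\le\frac{Ch^2}\eta. \tag{5.2}
$$

*Proof.* Write $\rho=\mathbb E\rho_{\mathbf g}$. Then $W\rho W^*=\mathbb E\,\ell(\mathbf g)\rho_{\mathbf g}$, where the Gaussian likelihood ratio $\ell$ has mean one and variance $v=e^{|s|^2/\eta}-1\le Ch^2/\eta\le1$. Cauchy–Schwarz gives

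$$
|\operatorname{Tr}(W\rho W^*-\rho)X|\le\sqrt v\,\|X\xi\|_2 .
$$

Taking $X=T^*T$ proves the first bound for $u=0$. Invariance of $\rho$ under $\alpha_u$ gives it for all $u$.

Taking $X=WY$, with $Y$ a finite matrix, gives

$$
\Big|\sum_{a,b}W_{ab}(p_b-p_a)Y_{ba}\Big|^2\le v\sum_{a,b}p_a|Y_{ba}|^2.
$$

The second bound follows by duality. ∎

### 5.2 Scalar commutators

The next lemma, proved in Appendix A, replaces the Markov decomposition.

**Lemma 5.2** (Cocycle estimate). *Let $\omega$ be a faithful state on $BCM$ with $S(B),S(C),S(M)<\infty$. Put*

$$
c_u=\omega_{CM}^{iu}\,\omega^{-iu},\qquad c_u'=\omega_M^{iu}\,\omega_{BM}^{-iu},\qquad \delta(u)=\|(c_u-c_u')\omega^{1/2}\|_2 .
$$

*Then*

$$
\int_{\mathbb R}\frac{\delta(u)^2}{\sinh^2\pi u}\,du\le\frac2\pi\,I(B:C\mid M)_\omega .
$$

We apply it to $\omega=\rho_1\otimes\rho_2$, with $B=A_+$, $C=A_-$ and $M=U_1U_2$. To obtain one core for both inputs, we work from now on with

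$$
\rho=\tfrac12\rho_1\oplus\tfrac12\rho_2\quad\text{on }\mathcal H=\mathcal H_A\otimes(\mathcal H_{U_1}\oplus\mathcal H_{U_2}),\qquad \xi=\rho^{1/2}.
$$

Let $X,Y$ range over the unitaries $W(\pm he_k)$, $1\le k\le d$, and write $X_u=\alpha_u(X)$.

**Lemma 5.3.** *For each $X,Y$ there is a measurable scalar function $\kappa$ with $|\kappa|\le Ch^2$ and*

$$
\big\|\big([X_u,Y_v]-\kappa(u-v)Y_vX_u\big)\xi\big\|_2\le C\delta(u-v)^{1/8}.
$$

*Proof.* By modular invariance, assume $v=0$. The operator $\mathbf X=X\otimes X$ acts on $A_+$, and $\mathbf Y=Y\otimes Y^*$ acts on $A_-$. Thus

$$
\mathbf X_u:=\omega^{iu}\mathbf X\omega^{-iu}=c_u^*\mathbf Xc_u,
$$

while $\mathbf X'=c_u'^*\mathbf Xc_u'$ acts on $A_+U_1U_2$ and commutes with $\mathbf Y$. For every Hilbert–Schmidt $\psi$,

$$
\|(\mathbf X_u-\mathbf X')\psi\|_2\le\|(c_u-c_u')\psi\|_2+\|(c_u-c_u')\mathbf X_u\psi\|_2 .
$$

Use this for $\psi_0=(I\otimes Y)\omega^{1/2}$ and for $\mathbf Y\psi_0$. At most three applications of the first bound in (5.2) to $\omega$ give

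$$
\|[\mathbf X_u,\mathbf Y]\psi_0\|_2\le r:=C\delta(u)^{1/8}.
$$

If $r\ge1$, take $\kappa=0$. Otherwise, multiply by $I\otimes Y$ and write $\xi_i=\rho_i^{1/2}$. We get

$$
\|X_uY\xi_1\otimes YX_u\xi_2-YX_u\xi_1\otimes X_uY\xi_2\|_2\le r .
$$

Hence $z_i=\langle YX_u\xi_i,X_uY\xi_i\rangle$ satisfy $\operatorname{Re}z_1\bar z_2\ge1-r^2/2$. The phase $\chi=z_1/|z_1|$ has $\operatorname{Re}\bar\chi z_i\ge1-r^2/2$ for both $i$. Therefore

$$
\|(X_uY-\chi YX_u)\xi\|_2\le r.
$$

The energy bound gives $|\operatorname{Tr}\rho[X_u-I,Y-I]|\le Ch^2$ and $|\operatorname{Tr}\rho YX_u|\ge1/2$. So $|\chi-1|\le Ch^2+2r$. Let $\kappa(u)$ be the point nearest to $\chi-1$ in the disc of radius $Ch^2$. ∎

### 5.3 Bounded fields

Set $S_k=\sin(hR_k)/h$. Then $\|S_k\|\le1/h$ and $\|S_k\xi\|_2\le C$.

Let $1\le L\le1/h$. An *$L$-field* is a self-adjoint operator

$$
F=\sum_k\int f_k(u)\,\alpha_u(S_k)\,du,\qquad |f_k(u)|\le\frac L{1+u^2},
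$$

such that $F\xi=\xi F'$ for some $F'$ with $\|F'\|\le L/h$. A *word* is a product $Z=e^{iF_1}e^{iF_2}$ with $L$-fields $F_1,F_2$, possibly zero. A word satisfies $Z\xi=\xi Z'$ with $\|Z'\|\le e^{2/h^2}$.

For bounded self-adjoint $G,F$, define $i\sigma(G,F)=\operatorname{Tr}\rho[G,F]$. Note that $|\sigma(G,F)|\le2\|G\xi\|_2\|F\xi\|_2$. We also use the following consequence of Duhamel's formula:

$$
\|Te^{iF}\psi\|_2\le\|T\psi\|_2+\int_0^1\|[T,F]e^{itF}\psi\|_2\,dt. \tag{5.3}
$$

**Lemma 5.4.** *Let $F,G$ be $L$-fields and let $Z$ be a word. Then*

$$
\big\|\big([G,F]-i\sigma(G,F)\big)Z\xi\big\|_2\le CL^3h, \tag{5.4}
$$

$$
\big\|\big(e^{iF}e^{iG}-e^{-i\sigma(F,G)/2}e^{i(F+G)}\big)\xi\big\|_2\le CL^3h. \tag{5.5}
$$

*The bound (5.4) also holds for $G=S_k$.*

*Proof.* Let $v$ be a standard Cauchy variable. Let $u$ be either zero or an independent standard Cauchy variable. Split according to whether $|u-v|>h^{-3}$. Lemma 5.2, Jensen's inequality and the hypothesis of (5.1) give

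$$
\mathbb E\min\{1,e^{2/h^2}\delta(u-v)^{1/8}\}\le Ch^3+e^{2/h^2}\big(e^{2\pi/h^3}e^{-1/h^4}\big)^{1/16}\le Ch^3 .
$$

By Lemma 5.3, every word therefore satisfies

$$
\mathbb E\,\big\|\big([X_u,Y_v]-\kappa(u-v)Y_vX_u\big)Z\xi\big\|_2\le Ch^3. \tag{5.6}
$$

In particular, $\mathbb E\|[X_u,Y_v]Z\xi\|_2\le Ch^2$.

Since $S_k=(W(he_k)-W(-he_k))/(2ih)$, it follows that $\mathbb E\|[X_u,F]Z\xi\|_2\le CLh$. Two applications of (5.3) give $\mathbb E\|(X_u-I)Z\xi\|_2\le CLh$, and likewise for $Y_v$. Substituting in (5.6), we obtain

$$
\mathbb E\,\big\|\big([X_u,Y_v]-\kappa(u-v)\big)Z\xi\big\|_2\le CLh^3 .
$$

Integrate against the coefficients of $G$ and $F$, using $u=0$ when $G=S_k$. This proves (5.4) with some scalar, independent of $Z$, in place of $i\sigma(G,F)$. Taking $Z=I$ and pairing with $\xi$ identifies that scalar up to $CL^3h$.

For (5.5), put $\psi(t)=e^{-it(F+G)}e^{itF}e^{itG}\xi$. Then

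$$
\psi'(t)=-e^{-it(F+G)}\int_0^te^{i(t-t')F}[F,G]\,e^{it'F}e^{itG}\xi\,dt'=-it\,\sigma(F,G)\psi(t)+O(L^3h).
$$

Integration over $0\le t\le1$ finishes the proof. ∎

## 6. Frequency windows and approximate oscillators

For bounded operators $b_1,\dots,b_N$ and self-adjoint $B_1,\dots,B_d$, and for $z=(x,y)\in\mathbb R^{2N}\times\mathbb R^d$, write

$$
F(z)=\sum_\ell\frac{(x_{\ell,1}-ix_{\ell,2})b_\ell+(x_{\ell,1}+ix_{\ell,2})b_\ell^*}{\sqrt2}+\sum_ky_kB_k .
$$

The $b_\ell$ will be approximate annihilation operators. The $B_k$ will approximate the classical displacement.

**Lemma 6.1.** *One can choose such operators with $N\le C\eta^{-6}$, numbers $0<q_\ell\le e^{-\eta}$, and a linear map $M:\mathbb R^d\to\mathbb R^{2N}$ with $\|M\|\le C$ and $M^{\mathsf T}\Omega M=\Omega$, so that the following hold.*

(a) *$\sigma(F(x,y),F(x',y'))=x^{\mathsf T}\Omega x'+O(\eta|y||y'|)$, and $\|[F(0,y),\xi]\|_2\le C\eta|y|$.*

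(b) *$\|(S_k-F(Me_k,e_k))\xi\|_2\le C\eta$.*

(c) *There are $0\le n_\ell\le C\eta^8$ such that, for $x$ supported in mode $\ell$,*

$$
\|F(x,0)\xi-\sqrt{q_\ell}\,\xi F(x,0)\|_2^2=\tfrac12(1-q_\ell)(1+2n_\ell)|x|^2 .
$$

(d) *For $|z|\le\eta^{-60}$, $F(z)$ is an $L$-field with $L=\eta^{-K_0}$. Here $K_0$ is an absolute constant that does not depend on $K$.*

*Proof.* Put $\lambda_{ab}=\log(p_a/p_b)$. For $\phi\in C_c^2(\mathbb R)$, let $S_k[\phi]$ have entries $\phi(\lambda_{ab})(S_k)_{ab}$. Fourier inversion gives

$$
S_k[\phi]=\int f(u)\alpha_u(S_k)\,du,\qquad |f(u)|\le\frac{\|\phi\|_1+\|\phi''\|_1}{1+u^2}. \tag{6.1}
$$

*Choice of windows.* The measure that puts mass $\sum_kp_b|(S_k)_{ab}|^2$ at $|\lambda_{ab}|$, for each $a,b$, has total mass at most $C$. By (5.2) and self-adjointness of $S_k$,

$$
\sum_{a,b}|(S_k)_{ab}|^2\frac{(p_a-p_b)^2}{\min(p_a,p_b)}\le\frac C\eta .
$$

So the mass beyond $\Lambda=3\log(1/\eta)$ is at most $Ce^{-\Lambda}/\eta=C\eta^2$.

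Let $t_j=t_0+j\eta^5$ for $0\le j\le J=\lceil\Lambda\eta^{-5}\rceil$. By averaging over $t_0\in[\eta,\eta+\eta^5]$, choose $t_0$ so that the $\eta^7$-neighborhood of this grid has mass at most $C\eta^2$.

Choose smooth functions $0\le\phi_j\le1$ with $|\phi_j''|\le C\eta^{-14}$. The function $\phi_0$ is even and supported in $(-t_0,t_0)$. For $j\ge1$, $\phi_j$ is supported in $(t_{j-1},t_j)$. Each equals one at the points of its interval that are at least $\eta^7$ from the ends. Set $B_k=S_k[\phi_0]$ and $B_{jk}=S_k[\phi_j]$. Then

$$
\Big\|\Big(S_k-B_k-\sum_{j\ge1}(B_{jk}+B_{jk}^*)\Big)\xi\Big\|_2\le C\eta. \tag{6.2}
$$

*Canonical coordinates.* For bounded $B,B'$,

$$
\operatorname{Tr}\rho[B,B'^*]=\sum_{a,b}(p_a-p_b)B_{ab}\overline{B'_{ab}}. \tag{6.3}
$$

This form pairs only operators with overlapping frequencies. On a window $j\ge1$ it is positive, and

$$
\|B\xi\|_2^2+\|B^*\xi\|_2^2\le C\eta^{-1}\operatorname{Tr}\rho[B,B^*]. \tag{6.4}
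$$

In each such window, diagonalize the Gram matrix of $B_{j1},\dots,B_{jd}$ for the form (6.3) by a unitary change of coordinates. Discard the directions with eigenvalue below $\eta^9$. Different windows are orthogonal, so by (6.4) the discarded terms contribute at most $CJ\eta^8\le C\eta^2$ in squared norm to (6.2).

Normalize the remaining directions and call them $b_\ell$. Put $q_\ell=e^{-t_j}$ if $b_\ell$ comes from window $j$. Then $\operatorname{Tr}\rho[b_\ell,b_{\ell'}^*]=\delta_{\ell\ell'}$, while the commutators $[b_\ell,b_{\ell'}]$ and $[b_\ell,B_k]$ have expectation zero. On the entries of $B_k$, we have $|\lambda_{ab}|\le2\eta$. These facts and (6.3) prove (a).

*The map $M$.* The retained terms of (6.2) define a map $M$ satisfying (b). Its norm is bounded because the traces of the Gram matrices sum to at most $C$.

The Weyl relations give

$$
[W(s),W(t)]=(e^{-is^{\mathsf T}\Omega t}-1)W(t)W(s).
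$$

Together with the energy bound, this yields $\sigma(S_k,S_l)=\Omega_{kl}+O(h)$. By (a) and (b), $M^{\mathsf T}\Omega M=\Omega+O(\eta)$. Symplectic Gram–Schmidt makes this an equality after multiplying $M$ on the right by a matrix $I+O(\eta)$. Property (b) survives, since $\|F(Ms,0)\xi\|_2\le C|s|$.

*Thermal balance.* Write $b=b_\ell$ and $q=q_\ell$, and set

$$
n_\ell=\frac{\|b\xi-\sqrt q\,\xi b\|_2^2}{1-q}.
$$

The entries of $b\xi-\sqrt q\,\xi b$ are those of $\xi b$ multiplied by $e^{-\lambda/2}-e^{-t_j/2}=O(\eta^5)$. So (6.4) and $1-q\ge c\eta$ give $n_\ell\le C\eta^8$. By (6.3),

$$
\|b^*\xi-\sqrt q\,\xi b^*\|_2^2-\|b\xi-\sqrt q\,\xi b\|_2^2=1-q .
$$

The two operators on the left have opposite frequencies and are orthogonal. This proves (c).

*Size of the fields.* We have $F(z)=\sum_kS_k[\phi_{z,k}]$, with multipliers supported in $[-\Lambda-1,\Lambda+1]$. For $|z|\le\eta^{-60}$, these multipliers and their first two derivatives are bounded by a fixed power of $1/\eta$, independently of $h$. The same holds for $e^{-\lambda/2}\phi_{z,k}$, the multipliers of $F(z)'$. Now (6.1) proves (d). ∎

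Fix $K=3K_0+21$. The errors in Lemma 5.4 are then at most $\eta^{20}$. Put

$$
\pi(z)=e^{iF(z)},\qquad z(s)=(Ms,s).
$$

**Lemma 6.2.** *For $|s|\le1/\eta$, we have $\|(W(s)-\pi(z(s)))\xi\|_2\le C\eta(1+|s|)^2$.*

*Proof.* Add the coordinates of $s$ one at a time. Write $s=te_k+s'$, and assume the claim for $s'$. The scalar inequality

$$
|e^{itx}-e^{it\sin(hx)/h}|\le2(|t|h^2)^{1/3}|x|
$$

and the energy bound allow us to replace $W(te_k)W(s')\xi$ by $e^{itS_k}W(s')\xi$ within the stated error. By induction, we may then replace it by $e^{itS_k}\pi(z(s'))\xi$.

Let $T=S_k-F(z(e_k))$. Lemma 6.1(b) gives $\|T\xi\|_2\le C\eta$ and $|\sigma(T,F(z(s'')))|\le C\eta|s''|$ for all $s''$. By (5.3) and (5.4),

$$
\|T\,\pi(z(t'e_k))\,\pi(z(s'))\xi\|_2\le C\eta(1+|s|),\qquad |t'|\le|t|.
$$

Duhamel's formula therefore replaces $e^{itS_k}$ by $\pi(z(te_k))$ at cost $C\eta(1+|s|)^2$.

Finally, (5.5) combines the two exponentials into $\pi(z(s))$. By Lemma 6.1(a), the resulting phase is within $C\eta|s|^2$ of the Weyl phase in $W(te_k)W(s')$. ∎

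## 7. Thermal realization and reconstruction

### 7.1 An exact Weyl representation

Let $\varphi$ be the $L^2$-normalized indicator of the box in $\mathbb R^{2N}\times\mathbb R^d$ defined by $|x_{\ell,i}|\le\eta^{-50}$ and $|y_k|\le\eta^{-2/3}$. Define an isometry $\mathcal V:\mathcal H\to L^2(\mathbb R^{2N+d};\mathcal H)$ and unitaries $\mathsf W(z)$ by

$$
(\mathcal V\psi)(z')=\varphi(z')\pi(z')\psi,\qquad (\mathsf W(z)\Phi)(z')=e^{-ix'^{\mathsf T}\Omega x/2}\,\Phi(z'+z).
$$

The family $\mathsf W$ is strongly continuous. It obeys the exact Weyl relations in $x$, and the $y$ directions commute with all the others.

Let $|z|\le\eta^{-2}$. Then

$$
\|\varphi-\varphi(\cdot+z)\|_{L^2}^2\le C\eta^{45}+C\eta^{2/3}|y|.
$$

Apply (5.5) and Lemma 6.1(a) to $\pi(z')\pi(z)\xi$ for each $z'$ in the box. This gives

$$
\|(\mathcal V\pi(z)-\mathsf W(z)\mathcal V)\xi\|_2\le C\eta^{20}+C\eta^{1/3}\big(|y|^{1/2}+|y|\big). \tag{7.1}
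$$

Put $\zeta=\mathcal V\xi\mathcal V^*$. By (7.1) and its adjoint, $\mathsf W(z)\zeta\mathsf W(z')$ differs from $\mathcal V\pi(z)\xi\pi(z')\mathcal V^*$ by at most the sum of the errors for $z$ and $z'$.

The Stone–von Neumann theorem identifies the enlarged space with $\mathcal F\otimes\mathcal K$. Here $\mathcal F$ carries $N$ modes and

$$
\mathsf W(x,y)=W_{\mathcal F}(x)\otimes e^{iy^{\mathsf T}\mathsf Y},
$$

for commuting self-adjoint operators $\mathsf Y_1,\dots,\mathsf Y_d$ on $\mathcal K$.

The label that distinguishes $U_1$ from $U_2$ commutes with $\xi$ and with every $F(z)$. Hence $\mathcal V$ preserves it. On the enlarged space it acts on $\mathcal K$ and commutes with $\mathsf Y$ and $\zeta$.

### 7.2 The thermal factor and the displacement sectors

**Lemma 7.1.** *Let $\tau=\bigotimes_\ell\tau(q_\ell)$. There are spectral projections $P_j$ of $\mathsf Y$ summing to $I$, points $y_j\in\mathbb R^d$, and a state*

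$$
\hat\rho=\tau\otimes\bigoplus_j\nu_j,\qquad \nu_j=P_j\nu_jP_j\ge0,
$$

*commuting with the label, such that*

$$
\|\zeta-\hat\rho^{1/2}\|_2\le C\eta^{1/24},\qquad \|(\mathsf Y_k-y_{j,k})P_j\|\le\eta^{1/12}.
$$

*Proof.* Let $\hat b_\ell$ be the annihilation operators of $\mathcal F$. On Hilbert–Schmidt operators, define

$$
\mathsf a_\ell\psi=\frac{\hat b_\ell\psi-\sqrt{q_\ell}\,\psi\hat b_\ell}{\sqrt{1-q_\ell}},\qquad \mathsf a_\ell'\psi=(\mathsf a_\ell\psi^*)^* .
$$

These are $2N$ canonical annihilation operators, obtained by two-mode squeezing of left and right multiplication. Their joint vacuum subspace consists of the operators $\tau^{1/2}\otimes\psi'$.

Fix $\ell$. For $x\in\mathbb R^2$ placed in mode $\ell$, put $\tilde x=x/\sqrt{1-q_\ell}$. The Weyl operator of $\mathsf a_\ell$ at $x$ is

$$
\psi\longmapsto\mathsf W(\tilde x,0)\,\psi\,\mathsf W(-\sqrt{q_\ell}\,\tilde x,0).
$$

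For $|x|\le1$, (7.1) shows that its expectation in $\zeta$ is within $C\eta^{20}$ of $\langle\xi,e^{i\mathsf G}\xi\rangle$, where

$$
\mathsf G\psi=F(\tilde x,0)\psi-\sqrt{q_\ell}\,\psi F(\tilde x,0).
$$

By Lemma 6.1(c) and $\cos t\ge1-t^2/2$, the real part of that expectation is at least

$$
1-\tfrac14(1+2n_\ell)|x|^2-C\eta^{20}.
$$

Average over $x\sim\mathcal N(0,2\vartheta I_2)$ with $\vartheta=\eta^{10}$. The event $|x|>1$ has probability less than $\eta^{20}$. The averaged Weyl operator is

$$
\frac1{1+\vartheta}\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^{\mathsf a_\ell^*\mathsf a_\ell}.
$$

If $r_\ell$ is the probability in $\zeta$ that $\mathsf a_\ell$ is excited, we conclude that

$$
1-\vartheta+\vartheta^2-\vartheta r_\ell\ \ge\ 1-\vartheta(1+2n_\ell)-C\eta^{20}.
$$

Thus $r_\ell\le C\eta^8$. The same holds for $\mathsf a_\ell'$, because $\zeta=\zeta^*$. Summing over the modes shows that $\zeta$ is within $C\eta$ of the joint vacuum subspace.

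Next, Lemma 6.1(a) and (7.1) give

$$
\|e^{iy^{\mathsf T}\mathsf Y}\zeta e^{-iy^{\mathsf T}\mathsf Y}-\zeta\|_2\le C\eta^{1/6}\qquad\text{for }|y|\le\eta^{-1/6}.
$$

Consider the joint spectral distribution, in the vector $\zeta$, of left and right multiplication by $\mathsf Y$. Square the last inequality and average over $y$. The left and right values then differ by more than $\eta^{1/6}$ with probability at most $C\eta^{1/3}$.

A randomly translated cubic grid of side $\eta^{1/12}$ therefore separates the two values with probability at most $C\eta^{1/12}$. Fix a translate that achieves this bound. Let $P_j$ be the spectral projections of its cubes and $y_j$ their centers. Then

$$
\Big\|\zeta-\sum_jP_j\zeta P_j\Big\|_2\le C\eta^{1/24}.
$$

Apply to $\zeta$ both this pinching and the vacuum projection

$$
\psi\longmapsto\tau^{1/2}\otimes\operatorname{Tr}_{\mathcal F}[(\tau^{1/2}\otimes I)\psi].
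$$

They are commuting orthogonal projections. Both preserve positivity and the label blocks. Normalizing the result gives $\hat\rho^{1/2}$. ∎

Define

$$
\hat W(s)=W_{\mathcal F}(Ms)\otimes\sum_je^{is^{\mathsf T}y_j}P_j.
$$

It differs from $\mathsf W(z(s))$ by at most $C\eta^{1/12}|s|$ in operator norm.

Since $M^{\mathsf T}\Omega M=\Omega$, a Gaussian unitary identifies $\mathcal F$ with $\mathcal H_A\otimes\mathcal H_Q$ and $W_{\mathcal F}(Ms)$ with $W(s)\otimes I$. It turns $\tau$ into a centered Gaussian state $\gamma_{AQ}$. By Williamson's theorem, we may take $\gamma_Q$ to be a product of thermal states.

Now conjugate by $\sum_jD(y_j)\otimes P_j$. This turns $\hat W(s)$ into $W(s)\otimes I$, and it turns $\hat\rho$ into

$$
\hat\rho=\bigoplus_j\gamma_{AQ}^{\,y_j}\otimes\nu_j. \tag{7.2}
$$

Absorb these unitaries into $\mathcal V$. Lemma 6.2 and (7.1) give, with $\epsilon=\eta^{1/12}$,

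$$
\|(\mathcal VW(s)-W(s)\mathcal V)\xi\|_2\le C\epsilon(1+|s|)^2 \tag{7.3}
$$

for all $s$. The bound is trivial when $|s|>1/\eta$.

### 7.3 Passing to a memory isometry

It remains to replace $\mathcal V$ by an isometry that acts only on the memory. Let $V_0=\langle0|\mathcal V|0\rangle$, where $|0\rangle$ is the physical vacuum. This is a contraction between the memories, and it preserves the label. Put $T_s=|0\rangle\langle0|W(-s)$. The standard coherent-state identities are

$$
|0\rangle\langle0|=\int e^{-|t|^2/4}\,W(t)\frac{dt}{(2\pi)^n},\qquad \int T_s^*T_s\frac{ds}{(2\pi)^n}=I .
$$

The first identity and (7.3) give

$$
\|(\mathcal VT_s-T_s\mathcal V)\xi\|_2\le C\epsilon(1+|s|)^2.
$$

Set $\psi=(I\otimes V_0)\xi$ and $\psi'=\mathcal V\xi$. Since $T_s(I\otimes V_0)=|0\rangle\langle0|\mathcal VT_s$, we obtain

$$
\|T_s(\psi-\psi')\|_2\le C\epsilon(1+|s|)^2,\qquad \|T_s\psi'\|_2\ge\|T_s\xi\|_2-C\epsilon(1+|s|)^2 .
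$$

Also $\|T_s\psi\|_2\le\|T_s\xi\|_2$.

The Husimi density $(2\pi)^{-n}\|T_s\xi\|_2^2$ has bounded second moment, so its mass outside the ball of radius $r$ is at most $C/r^2$. The same bound holds for $\psi$. The corresponding density for $\psi'$ has total mass one, so its mass outside the ball is at most $C/r^2+C\epsilon r^{n+2}$. Choosing $r=\epsilon^{-1/(n+4)}$ and using the second identity gives

$$
\|\psi-\psi'\|_2\le C/r.
$$

Complete $V_0$ to the memory isometry $V$ defined by

$$
V\phi=V_0\phi\oplus(I-V_0^*V_0)^{1/2}\phi.
$$

Then

$$
\|(I\otimes V)\xi-\psi'\|_2^2=\|\psi-\psi'\|_2^2+1-\|\psi\|_2^2\le C/r .
$$

Together with Lemma 7.1, this yields

$$
\|V\xi V^*-\hat\rho^{1/2}\|_2\le Cr^{-1/2}=C\eta^{1/(24(n+4))}.
$$

Both $V$ and $\hat\rho$ split according to the label. The two blocks of $\hat\rho$ have weights $1/2+O(r^{-1/2})$. After normalization, both have the form (7.2) with the same core $\gamma_{AQ}$.

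Keep finitely many sectors, approximate each $\nu_j$ by a finite-rank operator, and renormalize. This makes the pair admissible at arbitrarily small cost. By Theorem 2.1, it is an equality pair. Adding the smoothing error $C\eta^{1/4}$ proves (5.1) and completes the proof of Theorem 3.1. ∎

## 8. Conclusion

At a fixed number of modes and bounded energy, the classification of [6] is stable with a modulus that is a power of $1/\log(1/\varepsilon)$, uniformly in the memories. No Hölder improvement is possible, even for identical separable inputs of bounded memory entropy. A doubling argument that must recover the normal form (1.1) within distance $\delta$ from the defect alone therefore needs a defect exponentially small in a power of $1/\delta$.

We have not determined the optimal power of the logarithm. It is at most one, and our proof gives the small value $\theta=1/(96K(n+4))$. The optimal dependence on the number of modes also remains open.

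## Appendix A. The cocycle estimate

*Proof of Lemma 5.2.* Put $\xi_1=\omega^{1/2}$ and $\xi_2=\omega_{BM}^{1/2}$. On the respective Hilbert–Schmidt spaces, consider the positive self-adjoint relative modular operators

$$
\mathsf D_1\psi=(\omega_B\otimes\omega_{CM})\,\psi\,\omega^{-1},\qquad \mathsf D_2\psi=(\omega_B\otimes\omega_M)\,\psi\,\omega_{BM}^{-1}.
$$

The map $\mathsf J(X\xi_2)=X\xi_1$, for bounded $X$ on $BM$, extends to an isometry. Moreover,

$$
\|\mathsf D_1^{1/2}\mathsf JX\xi_2\|_2^2=\operatorname{Tr}[(\omega_B\otimes\omega_M)XX^*]=\|\mathsf D_2^{1/2}X\xi_2\|_2^2 .
$$

The vectors $X\xi_2$ form a core for $\mathsf D_2^{1/2}$, so this identity extends to its whole domain.

For $t>0$, set $y_j(t)=(\mathsf D_j+t)^{-1}\xi_j$. Expanding the square and using $\mathsf J\xi_2=\xi_1$ gives

$$
t\|y_1-\mathsf Jy_2\|_2^2\le\|(\mathsf D_1+t)^{1/2}(y_1-\mathsf Jy_2)\|_2^2=\langle\xi_1,y_1\rangle-\langle\xi_2,y_2\rangle .
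$$

The numbers $-\langle\xi_j,(\log\mathsf D_j)\xi_j\rangle$ are the finite mutual informations $I(B:CM)$ and $I(B:M)$. Integrate in $t$, using

$$
-\log a=\int_0^\infty\Big(\frac1{a+t}-\frac1{1+t}\Big)dt.
$$

With $v(x)=e^x\big(y_1(e^x)-\mathsf Jy_2(e^x)\big)$, the result is

$$
\int_{\mathbb R}\|v(x)\|_2^2\,dx\le I(B:C\mid M). \tag{A.1}
$$

For $a>0$, the logistic density has Fourier transform

$$
\int_{\mathbb R}e^{iux}\,\frac d{dx}\Big(\frac{e^x}{a+e^x}\Big)dx=\frac{\pi u}{\sinh\pi u}\,a^{iu}.
$$

By the spectral theorem, each coordinate of $v'$ in an orthonormal basis is integrable. Its Fourier transform is the corresponding coordinate of

$$
\frac{\pi u}{\sinh\pi u}\big(\mathsf D_1^{iu}\xi_1-\mathsf J\mathsf D_2^{iu}\xi_2\big)=\frac{\pi u}{\sinh\pi u}\,\omega_B^{iu}(c_u-c_u')\xi_1 .
$$

Hence $\|\hat v(u)\|_2=\pi\delta(u)/|\sinh\pi u|$ almost everywhere. Plancherel's theorem and (A.1) give the claim. ∎
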